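# Minimizing the Provenance of Self-join Free Conjunctive Queries with Negation or Exogenous Tuples: Σ₂ᵖ-Completeness and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a shortest Boolean formula equivalent to the provenance of a fixed self-join-free conjunctive query. Makhija and Gatterbauer place this problem in NP by searching over positive formulas assembled from query plans, whereas minimizing arbitrary formulas is $\Sigma_2^p$-complete. We show that restricting the input to provenance does not by itself lower the complexity. If the output may use negation, as it may in the general problem, then minimization is *$\Sigma_2^p$-complete in data complexity already for the 4-chain query*.

If, in addition, individual tuples may be exogenous (that is, carry no variable), we obtain a *complete dichotomy*: the problem is in PTIME for hierarchical queries and $\Sigma_2^p$-complete for all other self-join-free conjunctive queries. The hard instances of this dichotomy are monotone bipartite 2-DNFs. For positive output formulas we show that these instances fall into NP, while the 5-star query with exogenous tuples remains $\Sigma_2^p$-complete. We leave open the case with neither negation nor exogenous tuples, but show that query plans can miss the shortest formula there too.

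## 1 Introduction

How hard is it to write down the provenance of a query with as few literals as possible? For which queries is it easier than minimizing an arbitrary formula? Makhija and Gatterbauer [13] study this problem, minFACT, for self-join-free conjunctive queries (sj-free CQs). They search over the positive formulas obtained by assigning a query plan to each witness. This gives an NP upper bound, which they contrast with the $\Sigma_2^p$-completeness of the Minimum Equivalent Expression problem (MEE) [2]. They leave open which queries are easy and which are hard.

We consider two freedoms that their setting does not have.

1) *Negation.* MEE allows negation in the output. Provenance is monotone, but negation can still save literals, and it does no harm when a formula is stored in order to be evaluated. A direct comparison with MEE has to allow it.

2) *Exogenous tuples.* In work on causality and Shapley values, only some tuples receive variables and the others are taken as given [12, 14]. Certain tuples play the same role in probabilistic databases.

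Either freedom suffices to make the problem $\Sigma_2^p$-complete for a fixed query (Table 1). This happens although the input is an explicit monotone DNF of constant width, a class for which satisfiability, equivalence and DNF minimization are all easy.

| Output formula | No exogenous tuples | Exogenous tuples allowed |
|---|---|---|
| With negation | $\Sigma_2^p$-complete for the 4-chain | PTIME if hierarchical, otherwise $\Sigma_2^p$-complete |
| Positive | In NP for plan-based formulas [13], open for arbitrary ones | $\Sigma_2^p$-complete for the 5-star |

*Table 1. Data complexity of minimizing the provenance of sj-free CQs.*

**Contributions & Outline.** ① After related work (Section 2) and definitions (Section 3), Section 4 gives tools for counting variable occurrences in arbitrary formulas. ② Section 5 proves $\Sigma_2^p$-completeness with negation for every chain query with at least four atoms, on databases without exogenous tuples (Theorem 5). ③ Section 6 classifies all sj-free CQs when both freedoms are allowed (Theorem 8). ④ Section 7 treats positive formulas. It proves $\Sigma_2^p$-completeness for the 5-star with exogenous tuples (Theorem 10), characterizes the shortest positive formulas of bipartite 2-DNFs (Theorem 11), and explains why the remaining case is open.

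**Appendix.** Complete proofs are in Appendices A to D.

## 2 Related Work

**Boolean Formula Minimization.** Buchfuhrer and Umans [2] proved MEE $\Sigma_2^p$-complete under Turing reductions. Jaakkola [8] recently proved completeness under many-one reductions. Neither result restricts the input to provenance. We take from [2] the idea of simulating weights by fresh variables, and, like both papers, we use large weights to limit how often a variable occurs. Hemaspaandra and Schnoor [7] proved coNP-hardness when input and output are arbitrary positive formulas. Minimization is easy when both are monotone DNFs [4].

**Provenance Factorization.** Hierarchical queries have read-once provenance [15], and they are exactly the queries of bounded readability [16]. The closest work to ours is [13]. It reports the 4-chain as a tractable query for its plan-based factorizations. It also notes that the complexity of factorizing general monotone formulas was unknown to its authors.

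**Dichotomies.** Among sj-free CQs, the hierarchical queries are the tractable ones for probabilistic evaluation [3] and for Shapley values [12]. We obtain the same border with a different class on the hard side. Our embedding of bipartite graphs into non-hierarchical queries is the standard one from that literature.

**Formula Lower Bounds.** The cuts and terms of Section 4 come from the Karchmer–Wigderson game [10]. Arguments about lowest common ancestors are standard for read-once formulas [5]. Our use of Kraft's inequality resembles Hansel's bound for threshold functions [6]. The *single level conjecture* says that one level of ∧-gates is enough to compute a monotone 2-DNF optimally, or nearly so. It fails for general graphs [1, 9]. Theorem 11 shows that it holds exactly for positive formulas of bipartite graphs. We are not aware of an earlier proof of this.

## 3 Formal Setup

### 3.1 Queries and databases

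A *query* is a Boolean sj-free CQ whose atoms contain only variables. Let $\mathrm{at}(x)$ be the set of atoms containing $x$. A query is *hierarchical* if any two sets $\mathrm{at}(x)$ and $\mathrm{at}(y)$ are disjoint or nested. The chain and star queries are

$$Q^\infty_\ell :\!-\ R_1(y_0,y_1),\dots,R_\ell(y_{\ell-1},y_\ell),\qquad Q^\star_\ell :\!-\ R_1(y_1),\dots,R_\ell(y_\ell),W(y_1,\dots,y_\ell).$$

Relations are sets. Each tuple is marked *endogenous* or *exogenous*, and the marking is part of the input. A *witness* is a valuation of the query variables that maps every atom to a tuple of the database.

### 3.2 Boolean and provenance formulas

Every endogenous tuple is a Boolean variable. The provenance $\mathrm{Prov}(Q,D)$ has one term per witness, namely the conjunction of the endogenous tuples that the witness uses.

A *formula* is a binary tree of ∧-gates and ∨-gates with literals at its leaves. It is *positive* if no literal is negated. Its *length* is its number of leaves. Constants cost nothing and are always propagated away. A *$u$-leaf* is a leaf labeled $u$ or $\neg u$, and $\#u$ is the number of $u$-leaves. We write conjunction as a product.

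We identify an input with its set of true variables and write $\sigma+u$ for $\sigma\cup\{u\}$. For a graph $G$, let $f_G=\bigvee_{uu'\in E(G)}uu'$. If $G$ is bipartite, we call $f_G$ a *bipartite 2-DNF*.

### 3.3 Minimal factorization

**Definition (FACT).** Fix a query $Q$. Given a database $D$ without exogenous tuples and an integer $k$, the problem $\mathrm{FACT}^\neg(Q)$ asks whether some formula of length at most $k$ is equivalent to $\mathrm{Prov}(Q,D)$. The problem $\mathrm{FACT}^+(Q)$ asks for a positive formula. The variants $\mathrm{FACT}^\neg_{\rm ex}(Q)$ and $\mathrm{FACT}^+_{\rm ex}(Q)$ allow exogenous tuples.

All four problems are in $\Sigma_2^p$. The provenance has polynomial length, so one can guess a formula no longer than it and compare the two on all inputs. All our reductions are polynomial-time many-one reductions.

## 4 Search Space for minFACT

A formula with negation need not follow any query plan. One occurrence of a variable can serve different terms on different inputs.

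**Example 1 (Borrowing an occurrence).** Let
$$f=zg\vee v_1(z\vee y_1)\vee v_2(z\vee y_2)\vee y_1y_2 .$$
When $y_j=0$, the $j$-th product only has to supply $v_jz$. If also $g=1$, it may supply $z$ instead. At least one $y_j$ is false unless $y_1y_2$ already makes $f$ true. Hence
$$f\equiv y_1y_2\vee(v_1\vee g\,\neg y_1)(z\vee y_1)\vee(v_2\vee g\,\neg y_2)(z\vee y_2),$$
which saves one occurrence of $z$. The saving relies on a universal statement: on *every* relevant input, some product can be borrowed.

The extra occurrences of $g$ and $y_j$ are worthwhile if $z$ is expensive. For positive integer weights $w$, let $f^w$ be obtained by replacing each variable $u$ with a disjunction of $w(u)$ fresh copies. The *cost* of a formula is $\sum_u w(u)\,\#u$.

**Lemma 1 (Weights, after [2]).** *The minimum length of a formula for $f^w$ equals the minimum cost of a formula for $f$. The same holds for positive formulas.*

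Two distinct leaves are *∧-related* or *∨-related* according to the gate at their lowest common ancestor.

For a false input $\beta$, define the set of leaves $\mathrm{cut}(\beta)$ by descending from the root. At an ∨-gate we enter both children. At an ∧-gate we enter the first child that is false on $\beta$. The leaves reached are false on $\beta$ and *pairwise ∨-related*.

A variable $u$ is *critical* at $\beta$ if $\beta$ is false and $\beta+u$ is true. A *probe* $(\sigma;u,u')$ consists of an input and two variables such that $\sigma+u$ and $\sigma+u'$ are false, while $\sigma+u+u'$ is true.

**Lemma 2 (Cuts).** *(a) If $u$ is critical at $\beta$, then $\mathrm{cut}(\beta)$ contains a $u$-leaf. (b) For every probe $(\sigma;u,u')$, some $u$-leaf in $\mathrm{cut}(\sigma+u')$ is ∧-related to some $u'$-leaf in $\mathrm{cut}(\sigma+u)$.*

**Lemma 3 (Separation).** *Let $M$ be a set of pairwise ∨-related leaves, none of them a $u$-leaf. Suppose that each member of $M$ is ∧-related to some $u$-leaf. Suppose also that for any two members, some $u$-leaf is ∧-related to exactly one of them. Then at least $|M|$ different $u$-leaves are ∧-related to members of $M$.*

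## 5 Hard Queries with Negation

The problem CORE asks, for a set $\psi=\{C_1,\dots,C_n\}$ of distinct clauses and $k\le n$, whether $\psi$ has an unsatisfiable subset of at most $k$ clauses. Hardness of such problems is known [11, 18]. We include a proof of the form that we need.

**Lemma 4.** *CORE is $\Sigma_2^p$-hard, even if no clause is empty or consists of a single negated variable.*

**Theorem 5 (Chains are $\Sigma_2^p$-complete).** *For every $\ell\ge4$, the problem $\mathrm{FACT}^\neg(Q^\infty_\ell)$ is $\Sigma_2^p$-complete.*

### 5.1 Construction

Let $(\psi,k)$ be as in Lemma 4, with variables $x_1,\dots,x_r$. Let $\mathrm{occ}(j)$ be the set of indices of the clauses that mention $x_j$. Below, $i\in[n]$, $j\in[r]$, and $\lambda$ ranges over the $2r$ literals.

The bipartite graph $G$ has left vertices $z,c_i,g_i,q_\lambda$ and right vertices $g_0,v_j,d_i,p_\lambda$. Its edge set is the union of the following bicliques, which we call *blocks*:

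- the single edges $zg_0$, $\ zv_j$, $\ c_id_i$ and $g_id_i$;
- for each $j$ and each $\lambda\in\{x_j,\neg x_j\}$, the block
$$K_\lambda=\big(\{q_\lambda\}\cup\{c_i:\lambda\in C_i\}\big)\times\{p_\lambda,v_j\}.$$

For each block $K$ and each vertex $u$ of $K$, introduce a *switch* variable $s_{u,K}$. Let

$$\hat f=\bigvee_K\Big(\bigvee_{u\text{ left in }K}u\,s_{u,K}\Big)\Big(\bigvee_{u\text{ right in }K}u\,s_{u,K}\Big).$$

For any vertex weights $w$, the function $\hat f^w$ is the provenance of a 4-chain whose middle variable ranges over the blocks. Setting all switches to 1 turns $\hat f$ into $f_G$.

We call $z,v_j,c_i,d_i$ the *main* variables. All other variables, including the switches, are *controls*. The *profile* of a formula is

$$(e_4,e_3,e_2,e_1)=\Big(\sum_i(\#c_i+\#d_i),\ \sum_j\#v_j,\ \#z,\ \sum_i\#c_i\Big),$$

and our *budget* is

$$(b_4,b_3,b_2,b_1)=\Big(3n,\ \sum_j(|\mathrm{occ}(j)|+1),\ r,\ n+k\Big).$$

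### 5.2 When can the budget be met?

**Proposition 6.** *If $(\psi,k)\in$ CORE, then $\hat f$ has a formula whose profile is componentwise at most the budget. Its number of control leaves is bounded by a fixed polynomial in the size of $\psi$.*

**Proposition 7.** *If $f_G$ has a formula whose profile is lexicographically at most the budget, then $(\psi,k)\in$ CORE.*

*Proof Intuition.* The budget has no occurrence of $z$ for the term $zg_0$. This term must borrow a product $v_jz$, as in Example 1. That is possible if the controls do not require the term $v_j$, or if $v_j$ can in turn borrow the product that contains some $c_i$. The latter product is available only if the controls do not require the term $c_i$, and only if $c_id_i$ has been moved out of it. The budget pays for $k$ such moves. The controls can block all borrowing exactly when they encode an assignment that satisfies the chosen clauses.

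Theorem 5 follows by giving the four counts weights of different orders of magnitude.

## 6 A Dichotomy with Negation and Exogenous Tuples

**Theorem 8 (Dichotomy).** *Let $Q$ be an sj-free CQ. If $Q$ is hierarchical, then $\mathrm{FACT}^\neg_{\rm ex}(Q)$ is in PTIME, and a shortest formula can be computed in PTIME. Otherwise $\mathrm{FACT}^\neg_{\rm ex}(Q)$ is $\Sigma_2^p$-complete.*

*Proof Intuition.* Hierarchical provenance stays read-once when tuples are set to 1. Every other query can express every bipartite 2-DNF. Propositions 6 and 7 apply to $f_G$ as well as to $\hat f$.

The proof also gives a statement that does not mention queries.

**Corollary 9.** *MEE is $\Sigma_2^p$-complete even when the input is a monotone bipartite 2-DNF.*

## 7 Positive Formulas

### 7.1 A hard query

**Theorem 10 (The 5-star is $\Sigma_2^p$-complete).** *The problem $\mathrm{FACT}^+_{\rm ex}(Q^\star_5)$ is $\Sigma_2^p$-complete.*

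*Proof Intuition.* We force expensive variables $h_0,\dots,h_{N-1}$ to occur once each and to be pairwise ∧-related. A cheaper variable $t_i$ must occur in every subtree that branches off the path to $h_i$ and contains another $h_j$. The budget for the $t_i$ forces a perfectly balanced tree, but leaves the order of the $h_i$ free. Each index $i\geq 1$ represents a clause. The tree can compute the function without a further occurrence of some $t_i$ exactly when the clauses in the half opposite to $h_0$ are unsatisfiable.

### 7.2 Bipartite 2-DNFs

The *weight* of a biclique is its number of vertices.

**Theorem 11 (One level of ∧-gates suffices).** *For a bipartite graph $G$, the minimum length of a positive formula for $f_G$ equals the minimum total weight of a family of bicliques of $G$ that covers all edges. Hence positive minimization of bipartite 2-DNFs is in NP.*

Negation is therefore essential to Corollary 9, unless $\mathrm{NP}=\Sigma_2^p$.

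### 7.3 The remaining case

A plan-based factorization, when multiplied out, yields only witnesses. A positive formula may also yield further terms that are absorbed by witnesses, and this can make it shorter.

**Example 2 (Absorption helps).** Let $\alpha,\beta,\gamma$ each be a product of two fresh variables, and let
$$f=(ha\vee\alpha)(bh'\vee\beta)\vee h\gamma h'.$$
Give $h$ and $h'$ weight 19 and all other variables weight 1. Then $f^w$ is the provenance of a 4-chain with two blocks. Checking the four values of $(h,h')$ shows that
$$f\equiv\big(h\vee\alpha(b\vee\beta)\big)\big(h'\vee\beta(a\vee\alpha)\big)\big(\gamma\vee(a\vee\alpha)(b\vee\beta)\big).$$
This gives a positive formula of length 56 for $f^w$. Every formula that multiplies out to witnesses only has length at least 57 (Appendix D.3).

So the integer program of [13] does not always return the shortest *equivalent* positive formula. Its NP bound applies to plan-based factorizations. We do not know whether $\mathrm{FACT}^+(Q)$ is in NP for every $Q$.

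## 8 Conclusion

With negation in the output, minimizing the provenance of the 4-chain is as hard as minimizing an arbitrary formula. With exogenous tuples as well, every sj-free CQ is either hierarchical and easy, or $\Sigma_2^p$-complete. Exogenous tuples alone make the positive problem $\Sigma_2^p$-complete for the 5-star. Two questions remain for databases without exogenous tuples. Is $\mathrm{FACT}^+(Q)$ always in NP? And where is the border for $\mathrm{FACT}^\neg$, starting with the 3-chain?

## A Proofs for Section 4: Search Space

*Proof of Lemma 1.* Substitution turns a formula for $f$ into a formula for $f^w$ whose length is the original cost. Conversely, take a formula for $f^w$. For each $u$, keep the least frequent copy of $u$ and set the other copies to 0. The result computes $f$, and $w(u)\,\#u$ is at most the original number of occurrences of copies of $u$. Both steps preserve positivity. ∎

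*Proof of Lemma 2.* For a true input $\alpha$, define $\mathrm{term}(\alpha)$ dually: enter both children of an ∧-gate and the first true child of an ∨-gate. Its leaves are true on $\alpha$ and pairwise ∧-related.

Following the term's choice at ∨-gates and the cut's choice at ∧-gates leads to a leaf in $\mathrm{term}(\alpha)\cap\mathrm{cut}(\beta)$. This leaf is true on $\alpha$ and false on $\beta$. If $\alpha=\beta+u$, it is labeled $u$, which proves (a). For (b), intersect $\mathrm{term}(\sigma+u+u')$ with each of the two cuts. ∎

*Proof of Lemma 3.* For a $u$-leaf $o$, let $M(o)$ be the set of members of $M$ that are ∧-related to $o$. Suppose $m\in M(o)$, and let $\nu$ be the lowest common ancestor of $m$ and $o$.

The child of $\nu$ that contains $o$ contains no member of $M$, since such a member would be ∧-related to $m$. A member outside the subtree of $\nu$ has the same relation to $o$ as to $m$, so it is ∨-related to $o$. Thus $M(o)$ consists exactly of the members below $\nu$. It follows that any two of the sets $M(o)$ are disjoint or nested.

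Map each $m\in M$ to the smallest such set containing it. If two members had the same image, every set containing one would contain the other, contrary to the hypothesis. So there are at least $|M|$ different nonempty sets $M(o)$. ∎

## B Proofs for Section 5: Hard Queries with Negation

### B.1 Proof of Lemma 4

Deciding $\exists x_1\dots x_r\,\forall\mathbf y\,\neg\varphi$ for a CNF $\varphi$ and $r\ge1$ is $\Sigma_2^p$-hard [17]. Let $\varphi$ have $m$ clauses, and put $M=m+2r+1$.

For each literal $\lambda$ over the $x_j$, take a group $U_\lambda$ of $M$ fresh variables, and let $N_\lambda=\bigvee_{u\in U_\lambda}\neg u$. Take further fresh variables $a_1,\dots,a_r$. The set $\psi$ contains the unit clause $u$ for every group variable $u$. It also contains the following *basic* clauses, of which there are at most $M-1$:

- $\neg a_j\vee N_{x_j}$ and $\neg a_j\vee N_{\neg x_j}$ for every $j$;
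- every clause of $\varphi$, with each literal $\lambda$ over the $x_j$ replaced by $N_{\neg\lambda}$, and with $a_1\vee\dots\vee a_r$ added.

Let $k=(r+1)M-1$. The instance has the required form.

Suppose that an assignment to the $x_j$ leaves $\varphi$ unsatisfiable. Choose the basic clauses and the units of the groups of all true literals. These are at most $k$ clauses. They force every $a_j$ to be false, and they force the replacement of every false literal to be false. Hence they are unsatisfiable.

Conversely, take an unsatisfiable subset of size at most $k$. Make a group variable true exactly if its unit was chosen. Then $N_\lambda$ is false exactly if $U_\lambda$ was chosen in full.

If neither group of some $x_j$ were full, then making $a_j$ true and all other $a_{j'}$ false would satisfy the subset. At most $r$ groups are full, so each $x_j$ has exactly one full group. Declare the corresponding literal true. Now $N_{\neg\lambda}$ has the value of $\lambda$. Any $\mathbf y$ that satisfied $\varphi$ under this assignment would satisfy the subset with all $a_j$ false. So there is no such $\mathbf y$. ∎

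### B.2 Proof of Proposition 6

Let $\{C_i:i\in I\}$ be unsatisfiable with $|I|\le k$. Group the terms of $\hat f$ by their main variables:

$$\hat f=P\vee\bigvee_u A_u\,u\vee\bigvee_{uu'}E_{uu'}\,uu'.$$

Here $u$ ranges over the main variables. The pair $uu'$ ranges over the edges $zv_j$, $c_id_i$, and $c_iv_j$ with $i\in\mathrm{occ}(j)$. The coefficients $P,A_u,E_{uu'}$ are DNFs of polynomial length in the controls.

**Claim.** *If $P=0$ and $A_{v_j}=1$ for all $j$, then $A_{c_i}=0$ for some $i\in I$.*

Write $\hat p_\lambda=p_\lambda s_{p_\lambda,K_\lambda}$ and $\hat q_\lambda=q_\lambda s_{q_\lambda,K_\lambda}$, so that $P=\bigvee_\lambda\hat p_\lambda\hat q_\lambda$. Since $A_{v_j}=1$, some $\lambda\in\{x_j,\neg x_j\}$ has $\hat q_\lambda=1$. Choose one such literal for each $j$ and make it false. This defines an assignment.

If $A_{c_i}=1$, then $\hat p_\lambda=1$ for some $\lambda\in C_i$. As $P=0$, we have $\hat q_\lambda=0$, so $\lambda$ is true. The assignment falsifies some $C_i$ with $i\in I$, and for this $i$ we get $A_{c_i}=0$. This proves the claim.

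Define the following formulas in the controls:

$$\rho_i=\neg A_{c_i}\wedge\bigwedge_j A_{v_j},\qquad \delta_j=A_{v_j}\wedge\neg\bigvee_{i\in I\cap\mathrm{occ}(j)}\rho_i,\qquad \tau_j=A_z\wedge\neg\delta_j .$$

In the next two formulas, $j$ ranges over the indices with $i\in\mathrm{occ}(j)$:

$$\begin{aligned}
\Phi_i&=c_i\Big(A_{c_i}\vee E_{c_id_i}d_i\vee\bigvee_jE_{c_iv_j}v_j\Big)\vee A_{d_i}d_i &&(i\notin I),\\
\Phi_i&=(c_i\vee\rho_i)\Big(A_{c_i}\vee\bigvee_j(E_{c_iv_j}\vee\rho_i)\,v_j\Big)\vee d_i\big(A_{d_i}\vee E_{c_id_i}c_i\big)&&(i\in I).
\end{aligned}$$

Finally, let

$$\Psi_j=(v_j\vee\tau_j)\big((E_{zv_j}\vee\tau_j)\,z\vee\delta_j\big),\qquad F=P\vee\bigvee_i\Phi_i\vee\bigvee_j\Psi_j .$$

Push negations to the leaves. The profile of $F$ is $(b_4,b_3,b_2,n+|I|)$, and its number of control leaves is polynomial.

To check equivalence, fix the controls. If $P=1$, both $F$ and $\hat f$ are true, so let $P=0$. Call a term $u$ or $uu'$ *active* if its coefficient is 1.

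- If $i\notin I$ or $\rho_i=0$, then $\Phi_i$ is the disjunction of the active terms that contain $c_i$ or $d_i$.
- If $i\in I$ and $\rho_i=1$, then $\Phi_i$ consists of the active terms containing $d_i$ and of the terms $v_j$ with $i\in\mathrm{occ}(j)$. These $v_j$ are active and absorb the terms $c_iv_j$. The term $c_i$ is inactive.
- The formula $\Psi_j$ equals $v_j$ if $\delta_j=1$, equals $z$ if $\tau_j=1$, and equals $E_{zv_j}zv_j$ otherwise.

So $F$ is a disjunction of active terms, and it contains or absorbs every active term other than possibly $v_j$ and $z$. An active $v_j$ is supplied by $\Psi_j$ if $\delta_j=1$. Otherwise it is supplied by some $\Phi_i$ with $i\in I\cap\mathrm{occ}(j)$ and $\rho_i=1$.

For an active $z$ it suffices to find $j$ with $\delta_j=0$. This is immediate if some $A_{v_j}=0$. Otherwise the claim gives $i\in I$ with $\rho_i=1$. Since $C_i$ is nonempty, $i\in\mathrm{occ}(j)$ for some $j$, and then $\delta_j=0$. ∎

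### B.3 Proof of Proposition 7

The false inputs of $f_G$ are the independent sets of $G$. The critical variables at such a set are its neighbors. Let $\Gamma=\{g_1,\dots,g_n\}$, and let $\Pi$ be the set of all $p_\lambda$.

The set $(\Gamma\cup\Pi)+z$ is independent, and every $c_i$, $d_i$ and $v_j$ is critical at it. By Lemma 2(a), we can fix leaves $c_i^*,d_i^*,v_j^*$ of these variables in its cut. These starred leaves are pairwise ∨-related.

**Step 1: the variables $c_i$ and $d_i$.** The probe $(\emptyset;c_i,d_i)$ gives a $c_i$-leaf and a $d_i$-leaf that are ∧-related. They cannot both be starred, so $\#c_i+\#d_i\ge3$. Since $e_4\le3n$, equality holds for every $i$, and $e_4=b_4$.

Let $I=\{i:\#c_i=2\}$. For $i\in I$, the only $d_i$-leaf is $d_i^*$, and the unstarred $c_i$-leaf is ∧-related to it. For $i\notin I$, the only $c_i$-leaf is $c_i^*$. In both cases we get:

> **(R1)** If $c_i$ and $d_i$ are critical at $\beta$, then $\mathrm{cut}(\beta)$ contains $c_i^*$ and no other $c_i$-leaf.

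**Step 2: the variables $v_j$.** Fix $j$. We apply Lemma 3 to $v_j$ and $M=\{c_i^*:i\in\mathrm{occ}(j)\}$.

For $i\in\mathrm{occ}(j)$, use the probe $(\Gamma;v_j,c_i)$. It gives a $v_j$-leaf that is ∧-related to a $c_i$-leaf in $\mathrm{cut}(\Gamma+v_j)$. By (R1), the latter leaf is $c_i^*$.

For distinct $i,i'\in\mathrm{occ}(j)$, we may assume that there is a literal $\lambda\in C_{i'}\setminus C_i$. Let $\sigma=\Gamma+p_\lambda$. The probe $(\sigma;v_j,c_i)$ gives a $v_j$-leaf $o\in\mathrm{cut}(\sigma+c_i)$. By (R1) at $\sigma+v_j$, this leaf is ∧-related to $c_i^*$. Both $c_{i'}$ and $d_{i'}$ are critical at $\sigma+c_i$, so the cut containing $o$ also contains $c_{i'}^*$. Hence $o$ is ∨-related to $c_{i'}^*$.

Lemma 3 gives $|\mathrm{occ}(j)|$ different $v_j$-leaves, each ∧-related to some $c_i^*$. The leaf $v_j^*$ is not among them. Since $e_3\le b_3$, there are no further $v_j$-leaves, and $e_3=b_3$. We get:

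> **(R2)** If a cut contains all $c_i^*$, then it contains no $v_j$-leaf other than $v_j^*$.

**Step 3: the variable $z$.** We apply Lemma 3 to $z$ and $M=\{v_1^*,\dots,v_r^*\}$. By (R1) and (R2), the probe $(\Gamma\cup\Pi;z,v_j)$ gives a $z$-leaf that is ∧-related to $v_j^*$.

For $j'\ne j$, obtain $\sigma$ from $\Gamma\cup\Pi$ by replacing $p_{\neg x_{j'}}$ with $q_{\neg x_{j'}}$. Then $(\sigma;z,v_j)$ is a probe. Every clause has a literal other than $\neg x_{j'}$, so all $c_i$ and $d_i$ are critical at both $\sigma+z$ and $\sigma+v_j$. Thus (R1) and (R2) apply to both cuts.

We obtain a $z$-leaf $o\in\mathrm{cut}(\sigma+v_j)$ that is ∧-related to $v_j^*$. Since $v_{j'}$ is critical at $\sigma+v_j$, this cut contains $v_{j'}^*$. Hence $o$ is ∨-related to $v_{j'}^*$.

Lemma 3 and $e_2\le r$ now give $e_2=b_2$, and also:

> **(R3)** Every $z$-leaf is ∧-related to some $v_j^*$.

**Step 4: the clauses.** The first three entries of the profile equal those of the budget. So $n+|I|=e_1\le n+k$. Suppose that some assignment satisfies all $C_i$ with $i\in I$. Let

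$$\beta=\{g_0\}\cup\{g_i:i\in I\}\cup\{d_i:i\notin I\}\cup\{p_\lambda:\lambda\text{ true}\}\cup\{q_\lambda:\lambda\text{ false}\}.$$

This set is independent. The critical variables include $z$, all $v_j$, all $c_i$, and all $d_i$ with $i\in I$.

The cut of $\beta$ contains every $c_i^*$. For $i\in I$ this is (R1), and for $i\notin I$ there is no other $c_i$-leaf. By (R2), the cut contains every $v_j^*$. It also contains a $z$-leaf, which contradicts (R3). So $\{C_i:i\in I\}$ is unsatisfiable. ∎

### B.4 Proof of Theorem 5

Choose a polynomially bounded integer $B$ that exceeds every $b_s$, and also exceeds $\ell$ times the bound on control leaves in Proposition 6. Give the controls weight 1, and put

$$w(c_i)=B^4+B,\qquad w(d_i)=B^4,\qquad w(v_j)=B^3,\qquad w(z)=B^2.$$

A formula with $e_0$ control leaves has cost $\sum_{s=0}^4e_sB^s$. Let $k'=\sum_{s=1}^4b_sB^s+B-1$. Since the $b_s$ are base-$B$ digits of $k'$, a cost of at most $k'$ forces the profile to be lexicographically at most the budget.

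Proposition 6, setting the switches to 1, and Proposition 7 now give a cycle of implications. Together with Lemma 1, it shows that the following are equivalent:

1. $(\psi,k)\in$ CORE.
2. $\hat f^w$ has a formula of length at most $k'$.
3. $f_G^w$ has a formula of length at most $k'$.

For $\ell=4$, take the database

$$\begin{aligned}
R_1&=\{(a,u):u\text{ left},\ a\in[w(u)]\},& R_2&=\{(u,K):u\text{ left in }K\},\\
R_3&=\{(K,u):u\text{ right in }K\},& R_4&=\{(u,a):u\text{ right},\ a\in[w(u)]\}.
\end{aligned}$$

The tuples of $R_1$ and $R_4$ are the copies of the vertices. The tuples of $R_2$ and $R_3$ are the switches. The database has polynomial size, and its provenance is $\hat f^w$.

For $\ell>4$, replace each tuple of $R_2$ with a path of $\ell-3$ tuples through fresh constants. Its switch becomes a conjunction of $\ell-3$ controls. The formula of Proposition 6 still has fewer than $B$ control leaves. Setting these controls and the remaining switches to 1 still gives $f_G^w$. So the same equivalence holds. ∎

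## C Proofs for Section 6: The Dichotomy

*Proof of Corollary 9.* The function $f_G^w$ is a bipartite 2-DNF of polynomial size. Its graph arises by replacing each vertex $u$ with $w(u)$ copies. Statements 1 and 3 of Appendix B.4 are equivalent. ∎

*Proof of Theorem 8.* If $Q$ is hierarchical and all tuples are endogenous, then evaluating a hierarchical plan gives a read-once formula for the provenance in PTIME [15]. Set the exogenous tuples to 1 in this formula and propagate constants. The result is a constant or a read-once formula. A read-once formula depends on all its variables, so it is shortest.

If $Q$ is not hierarchical, it has variables $x,y$ and three atoms: $R$ contains $x$ but not $y$, $S$ contains both, and $T$ contains $y$ but not $x$. Let $H$ be a bipartite graph. For each edge $(a,b)$, consider the valuation that maps $x$ to $a$, $y$ to $b$, and all other variables to one fixed constant. Insert the image of every atom under this valuation. Make only the tuples of $R$ and $T$ endogenous.

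Because of $S$, the witnesses are exactly these valuations. The tuples of $R$ and $T$ correspond to the non-isolated left and right vertices of $H$. So the provenance is $f_H$, and Corollary 9 applies. ∎

## D Proofs for Section 7: Positive Formulas

### D.1 Proof of Theorem 10

**Padding.** Take an instance of CORE with $n$ clauses, and let $N=2^\ell$ be the least power of two above $2n$. Introduce $N/2-k$ fresh variables. Add their negations to every old clause, and add a positive unit clause for each of them. Every unsatisfiable subset must contain all these units, so the size of a smallest one grows by exactly $N/2-k$.

Add unit clauses on further fresh variables until the clauses are $C_1,\dots,C_{N-1}$. The question is now whether some set of exactly $N/2$ clauses is unsatisfiable.

**Construction.** Indices range over $U=\{0,\dots,N-1\}$. There are $N^2$ *markers*, namely $h_i$ and $h_{ij}$ for $i\ne j$, and there are $N$ *selectors* $t_i$. For each ordered pair $i\ne j$ there are three *modes* $a$, with functions $\theta_a$ given by

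$$\text{(M1) } h_i\vee h_{ij},\qquad \text{(M2) } h_{ij}h_{ji},\qquad \text{(M3) } h_{ij}(h_j\vee t_i).$$

The *controls* are two variables $g_a,g'_a$ per mode and one variable $p_\lambda$ per literal. Put $\gamma_a=g_ag'_a$. Put $\kappa_i=\bigvee_{\lambda\in C_i}p_\lambda$ for $i\ge1$, and $\kappa_0=0$. With $x$ ranging over the variables of the clauses, let

$$P=\bigvee_{a\ne b}g_ag'_b\ \vee\ \bigvee_xp_xp_{\neg x}\ \vee\ \bigvee_{a,x}(p_xg'_a\vee g_ap_{\neg x}),$$

$$f=P\vee\bigvee_a\gamma_a\theta_a\vee h_0\bigvee_i\kappa_it_i .$$

If $P=0$, the controls are in one of two states.

- *Mode $a$:* the only true controls are $g_a$ and $g'_a$. Then $f=\theta_a$.
- *Assignment state:* all $\gamma_a$ are false, and no $p_x$ is true together with $p_{\neg x}$. Then $f=h_0\bigvee_i\kappa_it_i$.

Call a formula *tight* if every marker occurs once and the selectors occur at most $N\ell$ times in total.

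**An unsatisfiable half gives a tight positive formula.** Let $I\subseteq U\setminus\{0\}$ index $N/2$ unsatisfiable clauses. Take a perfect binary tree with leaf set $U$ and left half $I$. Identify each node with its set of leaves. Let $M_j=\{h_j\}\cup\{h_{ji}:i\ne j\}$. For leaves $j$ and siblings $S,S'$, define

$$\Phi_{\{j\}}=\omega_j\vee\bigvee_{m\in M_j}\mu_m\,m,\qquad
\Phi_{S\cup S'}=\Big(\Phi_S\vee\bigvee_{i\in S'}\eta_{i,S}\,t_i\Big)\Big(\Phi_{S'}\vee\bigvee_{i\in S}\eta_{i,S'}\,t_i\Big).$$

Let $S(i,j)$ be the largest node that contains $j$ but not $i$. By distributivity,

$$\Phi_U\equiv\bigwedge_{j\in U}\Big(\Phi_{\{j\}}\vee\bigvee_{i\ne j}\eta_{i,S(i,j)}\,t_i\Big).\tag{1}$$

Let $\Lambda=\bigvee_\lambda p_\lambda$. Each coefficient is the disjunction of the following contributions.

- $\mu_m$ receives $\gamma_a$ whenever $m$ occurs in $\theta_a$. In addition, $\mu_{h_0}$ receives $\Lambda$.
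- $\omega_j$ receives $\gamma_a$ whenever $\theta_a$ contains no marker of $M_j$. It also receives $\kappa_j$ if $j\in I$, and $\Lambda$ if $j\notin I\cup\{0\}$.
- $\eta_{i,S}$ receives $\gamma_a$ whenever $a$ is mode (M3) of a pair $(i,j)$ with $j\in S$. It also receives $\kappa_i$ if $S\subseteq I$.

The formula $P\vee\Phi_U$ is positive, tight and of polynomial length. We compare it with $f$ when $P=0$.

In mode $a$, factor $j$ of (1) is true unless $\theta_a$ contains a marker of $M_j$. The remaining factors are $h_i\vee h_{ij}$ for (M1), $h_{ij}$ and $h_{ji}$ for (M2), and $h_{ij}$ and $h_j\vee t_i$ for (M3). So $\Phi_U=\theta_a$.

In the assignment state, (1) becomes

$$\Lambda h_0\bigwedge_{j\in I}\Big(\kappa_j\vee\bigvee_{i\ne j}\kappa_it_i\Big)=\Lambda h_0\Big(\bigwedge_{j\in I}\kappa_j\vee\bigvee_i\kappa_it_i\Big).$$

The conjunction of the $\kappa_j$ is false, because the clauses of $I$ are unsatisfiable. Each $\kappa_i$ implies $\Lambda$. So the value is $h_0\bigvee_i\kappa_it_i$, as required.

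**A tight formula gives an unsatisfiable half.** Let $F$ be a tight formula for $f$. Identify each marker with its unique leaf, and fix $i\ne j$.

Apply Lemma 2 in the modes of $(i,j)$ and $(j,i)$. It shows that consecutive leaves of the sequence $h_i,h_{ji},h_{ij},h_j$ are ∧-related. It also shows that the pairs $\{h_i,h_{ij}\}$ and $\{h_j,h_{ji}\}$ are ∨-related.

The lowest common ancestor of these four leaves separates some consecutive pair, so it is an ∧-gate. It therefore separates neither ∨-related pair. So one of its children contains $h_i$ and $h_{ij}$, and the other contains $h_j$ and $h_{ji}$. Call the latter child $F_{ij}$.

Let $a$ be mode (M3) of $(i,j)$, and let $\sigma=\{g_a,g'_a\}$. The probe $(\sigma;t_i,h_{ij})$ gives a $t_i$-leaf in $\mathrm{cut}(\sigma+h_{ij})$ that is ∧-related to $h_{ij}$. The same cut contains $h_j$, so this leaf is ∨-related to $h_j$. It lies in $F_{ij}$: leaves in the sibling of $F_{ij}$ are ∧-related to $h_j$, and leaves outside both siblings have the same relation to $h_j$ and $h_{ij}$.

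Consider the binary tree spanned by $h_0,\dots,h_{N-1}$, with non-branching nodes suppressed. Let $\ell_i$ be the depth of $h_i$ in it. For fixed $i$, the subformulas $F_{ij}$ form $\ell_i$ disjoint subtrees, so $\#t_i\ge\ell_i$.

Kraft's equality $\sum_i2^{-\ell_i}=1$ and the AM–GM inequality give $\sum_i\ell_i\ge N\ell$, with equality only if all $\ell_i=\ell$. By tightness, the tree is perfect. Moreover, each $F_{ij}$ contains exactly one $t_i$-leaf, this leaf is ∨-related to $h_j$, and there are no other $t_i$-leaves.

Let $I$ index the half of this tree that does not contain $h_0$. Suppose that some assignment satisfies all $C_i$ with $i\in I$, and now let $\sigma=\{p_\lambda:\lambda\text{ true}\}$. For each $i\in I$, the probe $(\sigma;t_i,h_0)$ gives a $t_i$-leaf $o_i\in\mathrm{cut}(\sigma+h_0)$ that is ∧-related to $h_0$.

This leaf is not the $t_i$-leaf of $F_{i0}$, which is ∨-related to $h_0$. Hence $o_i\in F_{ij}$ for some $j\in I\setminus\{i\}$. Let $\nu_i$ be the parent of this $F_{ij}$. It is an ∧-gate with $h_i$ and $o_i$ in different children.

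Choose $i\in I$ with $\nu_i$ deepest, and take the corresponding $j$. Both $\nu_i$ and $\nu_j$ are ancestors of $h_j$, and $\nu_j$ is at least as high as $\nu_i$. So the child of $\nu_j$ that contains $h_j$ contains all of $F_{ij}$, including $o_i$. The other child contains $o_j$. Thus $o_i$ and $o_j$ are ∧-related, although they lie in one cut. This contradiction shows that the clauses of $I$ are unsatisfiable.

**The database.** Choose a polynomially bounded $B$ that exceeds $N\ell$ and a bound, independent of $I$, on the number of control leaves of $P\vee\Phi_U$. Give markers weight $B^2$, selectors weight $B$, and controls weight 1. Let $k'=N^2B^2+N\ell B+B-1$.

Since $f$ depends on every marker, every formula of cost at most $k'$ is tight. The formula $P\vee\Phi_U$ has cost at most $k'$. By Lemma 1, the function $f^w$ has a positive formula of length at most $k'$ exactly if the instance of CORE is positive.

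Partition the variables into five classes:

1. all $t_i$, and the $h_i$ with $i\ge1$;
2. $h_0$, and the $h_{ij}$ with $i<j$;
3. the $h_{ij}$ with $i>j$;
4. all $g_a$ and $p_x$;
5. all $g'_a$ and $p_{\neg x}$.

Copies inherit the class of their original. Multiplied out, $f^w$ has polynomially many terms, and each term has at most one variable from each class.

Let $R_s$ contain one endogenous tuple for each variable of class $s$, together with one exogenous tuple $\bot$. Let $W$ contain one exogenous tuple per term, listing its variables by class and using $\bot$ for missing classes. The provenance of $Q^\star_5$ on this database is $f^w$. ∎

### D.2 Proof of Theorem 11

A biclique cover gives a positive formula whose length is the weight of the cover. For the converse, let $G$ have sides $X,Y$ and at least one edge. For $x\in X$, let $\beta_x$ consist of $x$ and its non-neighbors in $Y$.

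For a positive formula $\Phi$, let $V$ be the set of vertices of $X$ that occur in $\Phi$, and let $L=\{y\in Y:\Phi(\{y\})=1\}$. Call $S\subseteq X$ *admissible* for $\Phi$ if $\Phi(\beta_x)=0$ for all $x\in S$. By monotonicity, $S\times L\subseteq E(G)$ for admissible $S$. Define

$$E(\Phi,S)=\{(x,y)\in S\times(Y\setminus L):\Phi(\{x,y\})=1\}.$$

We prove by induction that, for admissible $S$, the set $E(\Phi,S)$ is covered by bicliques of $G$ of total weight at most

$$\mathrm{len}(\Phi)-|L|-|V\setminus S|.$$

*Leaves.* The set $E(\Phi,S)$ is empty and the bound is 0. For a leaf $x\in X$, this uses that $x\notin S$.

*Disjunctions.* Let $\Phi=\Phi_1\vee\Phi_2$. Then $S$ is admissible for both children. We have $L=L_1\cup L_2$, $V=V_1\cup V_2$ and $E(\Phi,S)\subseteq E(\Phi_1,S)\cup E(\Phi_2,S)$. The union of the two covers meets the bound.

*Conjunctions.* Let $\Phi=\Phi_1\wedge\Phi_2$, so that $L=L_1\cap L_2$. Partition $S$ into sets $S_1,S_2$ that are admissible for $\Phi_1,\Phi_2$ respectively.

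Take $(x,y)\in E(\Phi,S)$ with $x\in S_1$. If $y\notin L_1$, the pair lies in $E(\Phi_1,S_1)$. Otherwise $y\in L_1\setminus L_2$. Then $\Phi_2$ accepts $\{x,y\}$ but not $\{y\}$, so $x\in V_2$. The case $x\in S_2$ is symmetric. It therefore suffices to add to the two inductive covers the bicliques

$$(S_1\cap V_2)\times(L_1\setminus L_2)\qquad\text{and}\qquad(S_2\cap V_1)\times(L_2\setminus L_1).$$

The total weight is at most $\mathrm{len}(\Phi)-2|L|-|V_1\setminus S|-|V_2\setminus S|$, which is within the bound.

If $\Phi$ computes $f_G$, then $X$ is admissible, $L$ is empty, and $E(\Phi,X)=E(G)$. This proves the equality. A cover can be guessed and checked in polynomial time, which gives membership in NP. ∎

### D.3 The lower bound in Example 2

Take a positive formula for $f^w$ that multiplies out to witnesses only. Keep the least frequent copies of $h$ and $h'$, and set the other copies to 0. The result multiplies out to exactly the five terms of $f$. It suffices to show that $h$ and $h'$ cannot both occur once in it, since the original length is then at least $3\cdot19=57$.

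Suppose that they both occur once. They meet at a gate $F_1\wedge F_2$ with $h$ in $F_1$. Write the term $h\gamma h'$ as $m_0m_1m_2$, where $m_1$ comes from $F_1$, $m_2$ comes from $F_2$, and $m_0$ comes from the rest of the formula.

The term $ha\beta$ shows that $F_2$ has a monomial $m_2'$ without $h'$. Then $m_0m_1m_2'$ is a term that contains $h$ but not $h'$, so it equals $ha\beta$. Hence $m_0m_1$ contains no variable of $\gamma$. By symmetry, neither does $m_0m_2$. This contradicts $m_0m_1m_2=h\gamma h'$. ∎
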